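\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}
\usepackage{cite,hyperref}
\allowdisplaybreaks

\def\W{\mathbf{W}}
\def\C{\mathbf{C}}
\def\V{\mathbf{V}}
\def\Q{\mathbf{Q}}
\def\I{\mathbf{I}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\h{\mathbf{h}}
\def\g{\mathbf{g}}
\def\bc{\mathbf{c}}
\def\bv{\mathbf{v}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\bzeta{\boldsymbol{\zeta}}
\def\btau{\boldsymbol{\tau}}
\def\bsig{\boldsymbol{\sigma}}
\def\bmu{\boldsymbol{\mu}}
\def\bnu{\boldsymbol{\nu}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\1{\mathbbm{1}}
\def\poly{\mathrm{poly}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\relu}{relu}

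\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{ReLU Networks with Random Inputs: Computing Their Distribution in Time Polynomial in Its Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ReLU network with random inputs applies a random affine function. For Gaussian mixture inputs, Chaudhari and Moura expressed the probability of each activation pattern through orthant integrals, under an invertibility assumption that can hold only for a single hidden layer. This paper removes the assumption and proves that the distribution can be computed in time polynomial in its own size. For any network with $R$ activation patterns of positive probability, a deterministic algorithm finds these patterns and computes all their probabilities, however small, to relative error $\varepsilon$. Its running time is $R^{\log_2 3}$ times a polynomial in the input length and $\log(1/\varepsilon)$. The depth, the input dimension, and the conditioning are arbitrary. The same bound holds for evaluating the output density. We also give a local version with a dimension-free error certificate, and an algorithm for the invertible case that has additive error and optimal, linear dependence on $R$.
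\end{abstract}

\section{Introduction}
Trained neural networks are seldom run on inputs that are known exactly. Their behavior is therefore random, and the events that matter most for safety are often the rarest. Much of the literature summarizes this randomness by low-order moments of the output \cite{bibi,wright,thompson,wu}. For ReLU networks one can ask for the whole distribution, since the network is affine on each of finitely many polyhedral regions. Several works obtain it by treating the regions one at a time \cite{balestriero,krapf,kofnov}. These computations are expensive. For example, the Gaussian integration scheme of \cite{balestriero} triangulates each region and then applies inclusion--exclusion to each simplex.

Chaudhari and Moura \cite{cm} regard the affine function selected by the input as a discrete random variable. For Gaussian mixture inputs, they write the probability mass function (PMF) of the activation pattern, and the density of the output, as sums of Gaussian orthant integrals. Two difficulties remain. The formulas assume that a certain covariance matrix is invertible, which fails for every deep network. They also come with no bound on the cost of evaluation. Randomized volume algorithms \cite{cousins} approximate such integrals at a cost polynomial in $1/\varepsilon$, which is exponential in the number of digits requested, and evaluating a single integral to high precision is \#P-hard. On the other hand, the full PMF is a long list, and its entries may share most of their work. This leads to the following question:

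\textit{Can the entire distribution of the affine function applied by a ReLU network be computed, to any number of significant digits, in time polynomial in the size of the network and the length of the answer?}

We show that it can. To our knowledge, no earlier method has such a guarantee. Let $R$ be the number of activation patterns of positive probability, and let $O^*$ hide factors polynomial in the input length and $\log(1/\varepsilon)$. Our contributions are the following:
\begin{itemize}
\item For every ReLU network and every Gaussian mixture with positive definite covariances, we compute the whole PMF deterministically, to relative error $\varepsilon$, in time $O^*(R^{\log_2 3})$ (Proposition~\ref{prop:main}). The exponent $\log_2 3<1.585$ does not depend on the depth or the input dimension.
\item We describe the output distribution with no invertibility assumption, including its atoms and other singular parts, and evaluate its densities within the same time bound (Proposition~\ref{prop:output}).
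\item We give a sample-free method that visits only the patterns occurring near the mixture means and certifies its total variation error (Proposition~\ref{prop:local}). The support estimate of \cite{cm} has no such guarantee.
\item When the invertibility assumption of \cite{cm} does hold, we obtain additive error $\varepsilon$ in the optimal time $O^*(R)$ (Proposition~\ref{prop:linear}). We also show that, in general, $R$ cannot be replaced by the number of patterns needed to cover most of the probability, unless $\mathrm{FP}=\#\mathrm{P}$ (Proposition~\ref{prop:hard}).
\end{itemize}

\section{Background}
We use the model of \cite{cm}. The network $f:\R^{n}\to\R^{n_L}$ has $L\ge2$ layers of widths $n_1,\dots,n_L$ and computes
\begin{align}
\h_1=\W_1\x+\mathbf b_1,\qquad \h_\ell=\W_\ell\relu(\h_{\ell-1})+\mathbf b_\ell,\qquad \y=f(\x)=\h_L .
\end{align}
Other piecewise linear activations are covered in Appendix~\ref{app:leaky}. List the $N=\sum_{\ell<L}n_\ell$ hidden neurons layer by layer, and let $\g(\x)=(g_1(\x),\dots,g_N(\x))$ be their preactivations. The \textit{activation pattern} is $\bzeta=\1(\g(\x))$, where $\1$ maps positive entries to $1$ and all other entries to $0$.

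Once a pattern is fixed, every $\h_\ell$ is an affine function of $\h_1$. The joint covariance of the resulting affine functions therefore has rank at most $n_1$. Consequently, the invertibility hypothesis in the PMF formula \cite[Proposition 1]{cm} holds exactly when $L=2$ and $\W_1$ has full row rank. The hypothesis in the density formula \cite[Proposition 3]{cm}, which also includes the output coordinates, never holds. We avoid both by working with polyhedra in the input space.

\textit{Example}: Let $f(\x)=\sum_{i=1}^n\relu(x_i)$. The regions on which the pattern is constant are the $2^n$ orthants. Each orthant has $2^n$ faces, so a method that processes the faces of each region separately handles $4^n$ objects. Yet only $3^n$ of these faces are distinct, one for each way of declaring every coordinate negative, zero, or positive.

To describe the shared faces of a general network, we record zero preactivations separately from negative ones.

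\begin{definition}
For $\btau\in\{-1,0,1\}^i$ with $0\le i\le N$, let $\cS(\btau)=\{\x:\sgn g_j(\x)=\tau_j\text{ for } j\le i\}$. If $i=N$ and $\cS(\btau)\neq\emptyset$, its closure $F(\btau)$ is a \textit{face of the network}. A face of dimension $n$ is a \textit{region}.
\end{definition}

These faces form the canonical polyhedral complex studied in \cite{grigsby,masden}. We prove the properties that we need, to make clear that they require no genericity.

\begin{lemma}\label{lem:complex}
The following hold for every network.
\begin{enumerate}
\item[(i)] Each $\cS(\btau)$ is convex and relatively open. If $\btau$ has length $i<N$, then $g_{i+1}$ is affine on $\cS(\btau)$. Each face of the network is a polyhedron with at most $N$ facets, on which $f$ and $\g$ are affine.
\item[(ii)] If $\x\in F(\btau)$, the face of the polyhedron $F(\btau)$ that contains $\x$ in its relative interior is $F(\sgn\g(\x))$.
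\item[(iii)] If $\x$ has a positive density, then $F(\btau)\mapsto\1(\btau)$ is a bijection from the regions to $\supp(\bzeta)$, and $P(\bzeta=\1(\btau))=P(\x\in F(\btau))$ for every region.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\btau$ have length $i$. Replace the activation of each neuron $j\le i$ by multiplication with $\1(\tau_j)$. This turns these neurons' preactivations into affine functions $\bar g^{\btau}_j$, and does the same for the next preactivation, or for $f$ if $i=N$. We have $\relu(t)=\1(\tau_j)t$ whenever $\sgn t\in\{0,\tau_j\}$.

Let $\btau'$ be obtained from $\btau$ by setting some entries, possibly none, to zero. If either of the vectors $(g_j(\x))_{j\le i}$ and $(\bar g^{\btau}_j(\x))_{j\le i}$ has sign $\btau'$, induction on $j$ shows that the replacement changes no value at $\x$. Hence
\begin{align}
\cS(\btau')=\{\x:\sgn\bar g^{\btau}_j(\x)=\tau'_j\text{ for }j\le i\}. \label{eq:strata}
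\end{align}
The case $\btau'=\btau$ and continuity give (i). For $i=N$, the nonempty sets on the right of \eqref{eq:strata} are the relative interiors of the faces of $F(\btau)$, which gives (ii).

For (iii), sets $\cS(\btau)$ of dimension $n$ have positive probability, and the others are null. If $\cS(\btau)$ has dimension $n$, then $\tau_j=0$ exactly when $\bar g_j^{\btau}$ vanishes identically. Since $\bar g_j^{\btau}$ depends only on $\1(\btau)$, the pattern determines $\btau$.
\end{proof}

All parameters of the network and the input distribution are rational. We write $B$ for the length of their binary encoding, with matrices written in full, and $\varepsilon\in(0,1/2)$ for the requested accuracy. A quantity is \textit{polynomial}, written $\poly$, if it is bounded by a fixed polynomial in $B$ and $\log(1/\varepsilon)$. A rational number is \textit{short} if its bit length is polynomial. For instance, the coefficients in \eqref{eq:strata} are short. Time $O^*(T)$ means $T\cdot\poly$ bit operations on a random access machine.

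We use two standard facts. First, rational linear algebra, linear programming, and convex quadratic programming can be carried out exactly in polynomial time \cite{schrijver,ktk}. This includes testing systems with strict inequalities and finding affine hulls and relative interior points. Second, $\pi$, square roots, logarithms, cosines, and $e^{-z}$ for $z\ge0$ can be evaluated to polynomially many bits in polynomial time \cite{brent}.

\section{Computing the Distribution of the Random Function}
\label{sec:main}
From now on the input has density
\begin{align}
p_\x(\x)=\sum_{k=1}^K\alpha_k\N(\x;\bmu_k,\bSigma_k), \label{eq:gmm}
\end{align}
with $\alpha_k>0$ and $\bSigma_k$ positive definite, and $R=|\supp(\bzeta)|$. Section~\ref{sec:count} bounds the number of faces in terms of $R$. Section~\ref{sec:integrate} shows that Gaussian integration takes polynomial time per face. Sections~\ref{sec:function} and~\ref{sec:output} combine the two to compute the function and output distributions.

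\subsection{Number of faces}
\label{sec:count}
For hyperplane arrangements, and hence for one hidden layer, Fukuda, Saito, and Tamura \cite{fukuda} showed that there are at most $\binom nm R$ faces of dimension $m$. For deep networks, the adjacency of regions is studied in \cite{fan,gaines}. We need a bound on faces of all dimensions that holds at every depth. The proof adapts the familiar induction that counts the subcubes contained in a subset of the Boolean cube.

\begin{lemma}\label{lem:count}
Let $\Omega\subseteq\R^n$ be nonempty, open, and convex, and suppose that $R_\Omega$ regions meet it. For every $\theta>0$,
\begin{align}
\sum_{F:\,F\cap\Omega\ne\emptyset}\theta^{\,n-\dim F}\le R_\Omega^{\log_2(2+\theta)}, \label{eq:count}
\end{align}
where the sum is over faces of the network. In particular, at most $R_\Omega^{\log_2 3}$ faces meet $\Omega$, and each has codimension at most $\log_2R_\Omega$.
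\end{lemma}

\begin{proof}
Put $p=\log_2(2+\theta)>1$. For a sign vector $\bsig$ of length $i\le N$, write $\Omega_{\bsig}=\Omega\cap\cS(\bsig)$. Suppose that this set is nonempty and has dimension $m$. Consider the completions $\btau$ of $\bsig$ to length $N$ with $\Omega_{\btau}\ne\emptyset$, and define
\[
Z(\bsig)=\sum_{\btau}\theta^{\,m-\dim\Omega_{\btau}},\qquad R(\bsig)=\#\{\btau:\dim\Omega_{\btau}=m\}.
\]
We prove $Z(\bsig)\le R(\bsig)^p$ by downward induction on $i$. Both sides equal $1$ when $i=N$.

For $i<N$, the function $g_{i+1}$ is affine on the relatively open convex set $\Omega_{\bsig}$. If its sign is constant there, the claim follows directly from the induction hypothesis. Otherwise all three signs occur. The extensions $\bsig_+,\bsig_-,\bsig_0$ then give sets of dimensions $m,m,m-1$, and
\[
Z(\bsig)=Z(\bsig_+)+Z(\bsig_-)+\theta Z(\bsig_0),\qquad R(\bsig)=R(\bsig_+)+R(\bsig_-).
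\]

We claim that $R(\bsig_0)\le R(\bsig_+)$. Let $\btau'$ be counted by $R(\bsig_0)$ and pick $\x\in\Omega_{\btau'}$. This point lies in the closure of $\Omega_{\bsig_+}$. The finitely many sets $\Omega_{\btau}$ counted by $R(\bsig_+)$ have dense union in $\Omega_{\bsig_+}$, so $\x\in F(\btau)$ for one such $\btau$. By Lemma~\ref{lem:complex}(ii), $F(\btau')$ is a face of $F(\btau)$, and its dimension makes it a facet. It lies in the proper face $F(\btau)\cap\{g_{i+1}=0\}$ and hence equals that face. Thus $\btau$ determines $\btau'$, which proves the claim. In the same way, $R(\bsig_0)\le R(\bsig_-)$.

Let $a\ge c$ be the two numbers $R(\bsig_\pm)$. The induction hypothesis gives
\[
Z(\bsig)\le a^p+(1+\theta)c^p\le(a+c)^p .
\]
The last step holds because $(a+c)^p-a^p$ increases with $a$ and equals $(1+\theta)c^p$ at $a=c$. The case $i=0$ is \eqref{eq:count}. The two consequences follow by taking $\theta=1$ and by letting $\theta\to\infty$, since the right side of \eqref{eq:count} equals $(2+\theta)^{\log_2R_\Omega}$.
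\end{proof}

The example in the previous section attains equality in \eqref{eq:count} for every $\theta$, with $\Omega=\R^n$.

\subsection{Gaussian integrals over faces}
\label{sec:integrate}
Fix one component $\N(\bmu,\bSigma)$. In this subsection, norms, projections, gradients, and volumes refer to the inner product $\langle\mathbf u,\bv\rangle=\mathbf u^\top\bSigma^{-1}\bv$. A point has zero-dimensional volume $1$.

\begin{definition}
The \textit{Gaussian weight} of a nonempty polyhedron $F$ of dimension $m$ is
\[
q_F=(2\pi)^{-m/2}\int_F e^{-\|\x-\bmu\|^2/2}\,d\x .
\]
\end{definition}

For $m=n$ this is the probability of $F$. Let $\bc_F$ be the projection of $\bmu$ onto $\aff F$, and let $\chi_F$ be $1$ if $\bc_F\in F$ and $0$ otherwise. Put
\[
r_F=\dist(\bmu,F),\qquad a_F=\tfrac12\dist(\bc_F,F)^2=\tfrac12\left(r_F^2-\|\bc_F-\bmu\|^2\right).
\]
For a facet $G$ of $F$ with outward unit normal $\mathbf n$ within $\aff F$, let $\delta_{FG}$ be the constant value of $\langle\mathbf n,\x-\bc_F\rangle$ on $G$. Since $\bc_G$ is the projection of $\bc_F$ onto $\aff G$,
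\begin{align}
\|\bc_G-\bmu\|^2=\|\bc_F-\bmu\|^2+\delta_{FG}^2. \label{eq:pyth}
\end{align}
We now vary the noise level. For $s>0$ define
\begin{align}
u_F(s)=\Big(\frac{s}{2\pi}\Big)^{m/2}\int_Fe^{-s\|\x-\bc_F\|^2/2}\,d\x,\qquad w_F(s)=e^{sa_F}u_F(s).
\end{align}
Then
\begin{align}
q_F=e^{-\|\bc_F-\bmu\|^2/2}\,u_F(1)=e^{-r_F^2/2}\,w_F(1). \label{eq:qw}
\end{align}
Finally, with $\Phi$ the standard normal CDF, let
\[
\psi(\delta,s)=\frac{d}{ds}\Phi(\delta\sqrt s)=\frac{\delta\, e^{-s\delta^2/2}}{\sqrt{8\pi s}} .
\]

\begin{lemma}\label{lem:rec}
With sums taken over the facets $G$ of $F$,
\begin{align}
u_F'(s)=\sum_G\psi(\delta_{FG},s)\,u_G(s). \label{eq:ode}
\end{align}
If every $\delta_{FG}$ is nonzero, then
\begin{align}
u_F(s)&=\chi_F-\sum_G\int_s^\infty\psi(\delta_{FG},t)\,u_G(t)\,dt, \label{eq:urec}\\
w_F(s)&=\chi_F-\sum_G\delta_{FG}\,e^{-\beta_{FG}s}\int_0^\infty\frac{e^{-\gamma_{FG}v}}{\sqrt{8\pi(s+v)}}\,w_G(s+v)\,dv, \label{eq:wrec}
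\end{align}
where $\beta_{FG}=(r_G^2-r_F^2)/2\ge0$ and $\gamma_{FG}=\delta_{FG}^2/2+a_G$.
\end{lemma}

\begin{proof}
Let $\varphi_s(\x)=(s/2\pi)^{m/2}e^{-s\|\x-\bc_F\|^2/2}$ on $\aff F$. Direct differentiation gives $\partial_s\varphi_s=\frac1{2s}\operatorname{div}\big((\x-\bc_F)\varphi_s\big)$. By the divergence theorem and the decay of $\varphi_s$,
\[
u_F'(s)=\frac1{2s}\sum_G\delta_{FG}\int_G\varphi_s .
\]
On $G$ we have $\|\x-\bc_F\|^2=\delta_{FG}^2+\|\x-\bc_G\|^2$. Hence $\int_G\varphi_s=\sqrt{s/2\pi}\,e^{-s\delta_{FG}^2/2}u_G(s)$, and \eqref{eq:ode} follows.

If no $\delta_{FG}$ vanishes, $\bc_F$ is not on the relative boundary of $F$. Then $u_F(s)\to\chi_F$ as $s\to\infty$, which gives \eqref{eq:urec}. To obtain \eqref{eq:wrec}, multiply by $e^{sa_F}$ and substitute $t=s+v$. Here $a_F=0$ whenever $\chi_F=1$, and $\gamma_{FG}-a_F=\beta_{FG}$ by \eqref{eq:pyth}. Finally, $\beta_{FG}\ge0$ because $G\subseteq F$.
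\end{proof}

Reductions from a polyhedron to its facets such as \eqref{eq:ode} are classical, both for Gaussian measure \cite{ruben} and for volume \cite{lasserre}, and storing the values on shared faces is an established device in volume computation \cite{bueler}. Closest to our approach is the holonomic gradient method, developed for orthants by Koyama and Takemura \cite{kt} and for polyhedra in general position by Koyama \cite{koyama1,koyama2}. It numerically integrates a differential system with one unknown per face. The method is reported to become very slow for distant means and small covariance eigenvalues \cite[Section 4]{kt}.

The form \eqref{eq:wrec} avoids this difficulty. The factor $e^{-r_F^2/2}$, which can be doubly exponentially small in $B$, has been extracted exactly, and every exponential that remains is at most $1$. We solve \eqref{eq:wrec} with the following standard consequence of Chebyshev interpolation.

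\begin{lemma}\label{lem:cheb}
Let $s_0$ be an integer power of $2$. Let $\phi$ be holomorphic on $\{|\arg s|<\pi/6,\ |s|>s_0/2\}$, real at real points, and bounded by $M\ge1$. Let $\eta\in(0,1)$ and $D=\lceil\log_2(16M/\eta)\rceil$. Suppose that $\phi$ can be evaluated with error at most $\xi$ at rational points of $[s_0,2s_0]$. Then $D+1$ evaluations yield a rational polynomial of degree at most $D$ that is within $(D+1)\xi+\eta$ of $\phi$ on this interval. The bit lengths of the evaluation points and coefficients, and the additional time, are polynomial in $D$ and $|\log s_0|$.
\end{lemma}

\begin{proof}
The Bernstein ellipse of parameter $2$ for the interval lies in the disc $|s-3s_0/2|\le5s_0/8$, and hence in the domain of $\phi$. The interpolant at the $D+1$ Chebyshev points therefore has error at most $4M2^{-D}\le\eta/4$ \cite[Theorem 8.2]{trefethen}. Its Lebesgue constant is at most $1+\frac2\pi\ln(D+1)\le D+1$ \cite[Theorem 15.2]{trefethen}, so the evaluation errors contribute at most $(D+1)\xi$.

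Cauchy's estimate gives $|\phi'|\le4M/s_0$ on the interval. Taking the values at rational points within $s_0\eta/(16M(D+1))$ of the Chebyshev points thus adds at most $\eta/4$. After clipping the values to $[-M,M]$, the coefficients of the interpolant in the variable $s/s_0$ have modulus at most $2^{O(D)}$. Computing them to $O(D)$ bits adds at most $\eta/2$.
\end{proof}

We state the next step for an abstract graph, because Section~\ref{sec:support} applies it with some facets omitted.

\begin{lemma}\label{lem:solve}
Consider a directed acyclic graph with $T$ vertices, polynomial out-degree, and at most $n$ edges on any path. Give each vertex a label $\chi_F\in\{0,1\}$. Give each edge $F\to G$ labels $\delta_{FG}\ne0$, $\beta_{FG}\ge0$, and $\gamma_{FG}\ge\delta_{FG}^2/2$, where $\delta_{FG}^2,\beta_{FG},\gamma_{FG}$ are short rationals. Define functions $w_F$ by \eqref{eq:wrec}, summing over outgoing edges. Then all values $w_F(1)$ can be computed to any additive accuracy $2^{-\poly}$ in time $O^*(T)$.
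\end{lemma}

\begin{proof}
Let $\Delta\ge1$ bound the out-degree, and let $\delta_*=2^{-\poly}$ be a lower bound on all $|\delta_{FG}|$. For $\re s>0$ and $v\ge0$ we have $|s+v|\ge v$. The kernel of each edge therefore has total mass
\begin{align}
|\delta e^{-\beta s}|\int_0^\infty\frac{e^{-\gamma v}\,dv}{\sqrt{8\pi|s+v|}}\le\frac{|\delta|}{\sqrt{8\gamma}}\le\frac12 . \label{eq:mass}
\end{align}
By induction from the sinks, every $w_F$ is holomorphic on $\re s>0$ and bounded there by $M=(\Delta+1)^n$.

Fix $\eta\in(0,1)$. For real $s$, discarding the range $s+v>S$ from all integrals in \eqref{eq:wrec} changes the right side by at most
\[
\sum_G\frac{M|\delta_{FG}|}{\gamma_{FG}\sqrt{8\pi S}}\le\frac{\Delta M}{\delta_*\sqrt S}.
\]
Let $S\ge2$ be the least power of two for which this is at most $\eta$. We approximate each $w_F$ on $[1,S]$ by a function $\widetilde w_F$ that is a polynomial on each interval $[2^j,2^{j+1}]$. At a sink, $\widetilde w_F=\chi_F$ is exact.

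Suppose that the out-neighbors of $F$ have been approximated with error at most $\xi$, and let $s\in[1,S]$ be rational. Truncate \eqref{eq:wrec} as above and replace $w_G$ by $\widetilde w_G$. By \eqref{eq:mass}, the result is within $\eta+\Delta\xi/2$ of $w_F(s)$.

This expression can be evaluated with error $\eta$ as follows. Use Lemma~\ref{lem:cheb} to replace $t^{-1/2}$, where $t=s+v$, by a sufficiently accurate piecewise polynomial on the same intervals. Each piece of the integrand is then a polynomial times $e^{-\beta s-\gamma v}$. Repeated integration by parts writes its integral as a rational linear combination of numbers $e^{-z}$ with rational $z\ge0$, times $\delta/\sqrt{8\pi}$. When $s$ is short and $\log(1/\eta)$ is polynomial, all these rationals are short, so the evaluation takes polynomial time.

Lemma~\ref{lem:cheb}, applied to the exact function $w_F$, now produces $\widetilde w_F$ with error at most
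\[
(D+1)(\Delta\xi/2+2\eta)+\eta,\qquad D=\lceil\log_2(16M/\eta)\rceil .
\]
The bounds on the degree and the coefficient length are the same at every vertex. After at most $n$ levels, the error is at most $3n\,(\Delta(D+1))^n\eta$. Since $D$ grows only logarithmically in $1/\eta$, a polynomial value of $\log(1/\eta)$ reaches the required accuracy. Then $D$ and $\log S$ are polynomial, and so is the work at each vertex.
\end{proof}

It remains to handle vanishing $\delta_{FG}$ and to pass from additive to relative error.

\begin{proposition}\label{prop:weights}
Let $\mathcal F$ be a finite list of nonempty polyhedra in $\R^n$, each described by polynomially many inequalities with short coefficients. Suppose that every facet of a member is in the list, and that each member comes with pointers to its facets. Then all the numbers $\ln q_F$, $F\in\mathcal F$, can be computed deterministically within $\varepsilon$ in time $O^*(|\mathcal F|)$.
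\end{proposition}

\begin{proof}
\textit{Lower bound.} We first show that, for any short mean $\bmu$,
\begin{align}
w_F(1)\ge2^{-\poly}. \label{eq:lower}
\end{align}
If $F$ is a point, then $w_F=1$. Otherwise, let $\x^*$ be the point of $F$ nearest to $\bc_F$, and let $\x^\circ$ be a relative interior point with short coordinates. The point $\x^*$ is short, and the nonzero slacks of $\x^\circ$ are at least $2^{-\poly}$. So there is a polynomial $E\ge1$ such that $F$ contains the ball of radius $2^{-E}$ about $\x^\circ$ in $\aff F$, and $\|\x^\circ-\x^*\|$ and $\|\x^*-\bc_F\|$ are at most $2^E$.

Shrink this ball toward $\x^*$ by the factor $2^{-2E-2}$. We obtain a ball in $F$ of radius $2^{-3E-2}$ whose points are within $2^{-E-1}$ of $\x^*$. On it, $\frac12\|\x-\bc_F\|^2-a_F\le1$. Integrating over this ball proves \eqref{eq:lower}. By \eqref{eq:qw}, the number $\Lambda_F=-\ln q_F$ satisfies $0\le\Lambda_F\le2^{\poly}$.

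\textit{Stability.} The gradient of $\ln q_F$ with respect to $\bmu$ is $(\bc_F-\bmu)+\bnu$, where $\bnu$ is the mean of $\x-\bc_F$ under the normalized Gaussian weight on $F$. The two summands are orthogonal. Taking expectations under the same weight, Jensen's inequality gives
\[
e^{\|\bnu\|^2}\le\mathbb E\, e^{\langle\bnu,\x-\bc_F\rangle}\le\frac{e^{\|\bnu\|^2/2}}{u_F(1)} .
\]
Hence $\|\nabla\Lambda_F\|^2\le\|\bc_F-\bmu\|^2-2\ln u_F(1)=2\Lambda_F$, and $\sqrt{1+2\Lambda_F}$ is $1$-Lipschitz in $\bmu$. Any sufficiently small shift of $\bmu$, of norm $2^{-\poly}$, therefore changes every $\Lambda_F$ by at most $\varepsilon/2$.

\textit{Perturbation.} For each pair $F,G$, the condition $\delta_{FG}=0$ is a nontrivial affine equation in $\bmu$ with short coefficients. Substituting $\bmu+(\eta,\eta^2,\dots,\eta^n)$ gives a nonzero polynomial in $\eta$ with short coefficients. By Cauchy's root bound, its nonzero roots have modulus at least $2^{-\poly}$, uniformly over the pairs. A single $\eta=2^{-\poly}$ thus makes every $\delta_{FG}$ nonzero while changing every $\Lambda_F$ by at most $\varepsilon/2$.

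\textit{Evaluation.} For the shifted mean, the labels in \eqref{eq:wrec} and the numbers $r_F^2$ are found exactly by linear algebra and convex quadratic programming. Lemma~\ref{lem:solve} and \eqref{eq:lower} give every $\ln w_F(1)$ within $\varepsilon/2$. We return $\ln w_F(1)-r_F^2/2$.
\end{proof}

\subsection{Function distribution}
\label{sec:function}
We can now prove the main result. Let $q_F^{(k)}$ denote the Gaussian weight for component $k$. Probabilities are returned through their logarithms, so an error $\varepsilon$ means that the probability is known up to a factor $e^{\pm\varepsilon}$.

\begin{proposition}[Main result]\label{prop:main}
Let $f$ be any ReLU network, let $\x$ have density \eqref{eq:gmm}, and let $R=|\supp(\bzeta)|$. Algorithm~\ref{alg:pmf} is deterministic, lists $\supp(\bzeta)$, and computes $\ln P(\bzeta=\bzeta')$ within $\varepsilon$ for every $\bzeta'\in\supp(\bzeta)$, in total time
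\[
O^*\big(R^{\log_23}\big).
\]
More precisely, the time is $O^*\big(\theta^{-n}R^{\log_2(2+\theta)}\big)$ uniformly over $\theta\in(0,1]$. The same bounds hold for the PMF of the affine function applied by the network.
\end{proposition}

\begin{algorithm}[ht]
\caption{Compute PMF}
\label{alg:pmf}
\small
\begin{algorithmic}[1]
\REQUIRE Network parameters, mixture parameters, accuracy $\varepsilon$
\ENSURE The patterns in $\supp(\bzeta)$ and the logarithms of their probabilities
\STATE Let $\mathcal T$ contain only the empty sign vector
\FOR{$i=1$ to $N$}
\STATE Replace each $\btau\in\mathcal T$ by those of its three extensions $\btau'$ with $\cS(\btau')\ne\emptyset$
\ENDFOR
\STATE Link each face $F(\btau)$, $\btau\in\mathcal T$, to its facets
\STATE For each $k$, compute all $\ln q^{(k)}_F$ within $\varepsilon/2$ by Proposition~\ref{prop:weights}
\STATE For each region $F=F(\btau)$, output $\1(\btau)$ and $\ln\sum_k\alpha_kq_F^{(k)}$
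\end{algorithmic}
\end{algorithm}

\begin{proof}
Let $T$ be the number of faces. By Lemma~\ref{lem:count} with $\Omega=\R^n$, we have $T\le\theta^{-n}R^{\log_2(2+\theta)}$ for $0<\theta\le1$. It therefore suffices to run every step in time $O^*(T)$.

The test in line 3 is a linear feasibility problem, by \eqref{eq:strata}. Every retained sign vector extends to a face, so $|\mathcal T|\le T$ throughout. For line 5, turn each defining inequality of $F$ in turn into an equality, and keep the nonempty results of dimension $\dim F-1$. For each of these, find a relative interior point $\x$. By Lemma~\ref{lem:complex}(ii), the facet is $F(\sgn\g(\x))$, which we look up in a search tree, discarding repetitions. Proposition~\ref{prop:weights} then applies to line 6.

By Lemma~\ref{lem:complex}(iii), each region satisfies
\begin{align}
P(\bzeta=\1(\btau))=\sum_{k=1}^K\alpha_k\,q^{(k)}_{F(\btau)} .
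\end{align}
Adding positive numbers does not increase relative error, and the logarithm of the sum is computed by factoring out the largest term. Finally, several patterns may give the same affine function. These functions have short rational coefficients, so we sort the regions by them and add the probabilities in the same way.
\end{proof}

Three comments are in order. First, the algorithm does not need to know $R$ in advance. Since the answer has $R$ entries, the exponent $\log_23$ could at best be lowered to $1$. Second, the exponent already tends to $1$ when the regions are numerous compared with the dimension. If $n=o(\log R)$, the choice $\theta=n/\log_2R$ gives time $O^*(R^{1+o(1)})$. Third, distant means, thin regions, and ill-conditioned covariances affect the polynomial factor only through their bit length.

\subsection{Output distribution}
\label{sec:output}
The affine pieces of $f$ may have different ranks, so $\y$ need not have a density on $\R^{n_L}$. For a region $F$, write $f(\x)=\C_F\x+\mathbf d_F$ on $F$. Let $A_F=\C_F\R^n+\mathbf d_F$, and let $\mathcal A$ be the set of these affine subspaces. For $A\in\mathcal A$ and $\y\in A$, define
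\begin{align}
p_A(\y)=\sum_{k=1}^K\alpha_k\sum_F\frac{q^{(k)}_{F\cap f^{-1}(\y)}}{\sqrt{\pdet(2\pi\,\C_F\bSigma_k\C_F^\top)}} . \label{eq:density}
\end{align}
The inner sum is over the regions with $A_F=A$ for which $F\cap f^{-1}(\y)$ is nonempty and has dimension $n-\dim A$. Here $\pdet$ is the product of the nonzero eigenvalues, and equals $1$ for the zero matrix.

\begin{proposition}\label{prop:output}
For every Borel set $E\subseteq\R^{n_L}$,
\begin{align}
P(f(\x)\in E)=\sum_{A\in\mathcal A}\int_{E\cap A}p_A(\y)\,d\y, \label{eq:law}
\end{align}
where $d\y$ is Euclidean volume on $A$. Moreover, the following quantities can be tested for being zero and, if positive, their logarithms can be computed deterministically within $\varepsilon$. The description of $\y$ or $E$ is counted in $B$.
\begin{enumerate}
\item[(i)] For a rational $\y$, all values $p_A(\y)$ with $A\ni\y$, in time $O^*(R^{\log_23})$.
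\item[(ii)] For a closed polyhedron $E$ given by $J$ rational inequalities, the probability $P(f(\x)\in E)$, in time $O^*(2^JR^{\log_23})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a component $\N(\bmu,\bSigma)$ and a region $F$. For $\y\in A_F$, let $\bc$ be the projection of $\bmu$ onto the fiber $\{\x:\C_F\x+\mathbf d_F=\y\}$, in the geometry of Section~\ref{sec:integrate}. The Gaussian vector $\C_F\x+\mathbf d_F$ has density
\[
\pdet(2\pi\,\C_F\bSigma\C_F^\top)^{-1/2}\,e^{-\|\bc-\bmu\|^2/2}
\]
on $A_F$. Conditional on its value being $\y$, the input is a standard Gaussian on the fiber, centered at $\bc$. The conditional probability of $F$ is thus $u_{F\cap f^{-1}(\y)}(1)$ if this slice has the dimension of the fiber, and zero otherwise. Multiplying the two factors, using \eqref{eq:qw}, and summing over regions and components proves \eqref{eq:law}.

For (ii), let $E_I$ be the subset of $E$ on which the inequalities indexed by $I\subseteq\{1,\dots,J\}$ are tight. List the nonempty sets $F\cap f^{-1}(E_I)$, where $F$ ranges over all faces of the network. They are polyhedra because $f$ is affine on $F$, and there are at most $2^JR^{\log_23}$ of them. Suppose that $\x$ lies in the relative interior of a facet of one of them. That facet is obtained by imposing equality in all constraints tight at $\x$. By Lemma~\ref{lem:complex}(ii), it equals $F(\sgn\g(\x))\cap f^{-1}(E_{I'})$, where $I'$ indexes the inequalities tight at $f(\x)$.

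The list is therefore closed under taking facets, and the pointers are found as in Proposition~\ref{prop:main}. Apply Proposition~\ref{prop:weights}, and add the weights $\alpha_kq^{(k)}_{F\cap f^{-1}(E)}$ over all $k$ and all regions $F$ for which the intersection has dimension $n$. The probability is zero exactly when there is no such region.

For (i), use the list of nonempty slices $F\cap f^{-1}(\y)$. It has at most one entry per face, and the same argument shows that it is closed under taking facets. Then evaluate \eqref{eq:density}, in which every term is positive.
\end{proof}

If $\R^{n_L}\in\mathcal A$, then $p_{\R^{n_L}}$ is the density of the absolutely continuous part of the output. The zero-dimensional members of $\mathcal A$ are its atoms. Part (ii) with $J=n_L$ gives the CDF. Formula \eqref{eq:density} itself is a direct application of Gaussian conditioning, and \cite{balestriero} has an analogue for outputs with added noise. The new content of the proposition is the running time.

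The conditional probability in the proof depends on $\y$. For this reason the output is not always a finite mixture of truncated Gaussians, contrary to \cite[Proposition 2]{cm}. For example, if $\x\sim\N(\mathbf 0,\I_2)$, then $\relu(x_1)+\relu(x_2)$ has an atom of mass $1/4$ at zero, and for $y>0$ it has density
\[
\frac{e^{-y^2/2}}{\sqrt{2\pi}}+\frac{e^{-y^2/4}}{2\sqrt\pi}\operatorname{erf}(y/2).
\]
This is not a finite sum of Gaussian densities on any interval, because $\operatorname{erf}$ is not elementary.

\section{Certifying an approximate support of $\bzeta$}
\label{sec:support}
Large networks can have far too many patterns to list, while only a few are likely under a small perturbation of a given input. The procedure in \cite{cm} selects candidate patterns by fixing the neurons of low marginal entropy, and is assessed experimentally. We instead keep the faces that pass near a mixture mean. Since Lemma~\ref{lem:count} holds on every open convex set, the cost then depends only on the number of nearby patterns.

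For a rational $r>0$, counted in $B$, let
\[
\Omega_k=\{\x:(\x-\bmu_k)^\top\bSigma_k^{-1}(\x-\bmu_k)<r^2\},
\]
and let $R_r$ be the largest number of regions that meet any one $\Omega_k$.

\begin{proposition}\label{prop:local}
In time $O^*(R_r^{\log_23})$, a deterministic algorithm lists the patterns of the regions meeting $\bigcup_k\Omega_k$ and assigns them numbers $\widehat p(\bzeta')$. The unlisted patterns have total probability at most $NR_re^{-r^2/2}$. With $\widehat p=0$ on those patterns,
\begin{align}
\sum_{\bzeta'}\big|\widehat p(\bzeta')-P(\bzeta=\bzeta')\big|\le\varepsilon+2R_r\,N^{1+\log_2R_r}\,e^{-r^2/2}. \label{eq:cert}
\end{align}
\end{proposition}

\begin{proof}
It suffices to treat one component, with ellipsoid $\Omega$, and then average over components. We use the fact that a convex set at distance $t$ from the mean of a standard Gaussian has probability at most $e^{-t^2/2}$. For $t>0$ this holds because the set lies in a half-space at distance $t$.

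\textit{Enumeration.} Call a face \textit{kept} if it meets $\Omega$. Run line 3 of Algorithm~\ref{alg:pmf} with the test $\cS(\btau')\cap\Omega\ne\emptyset$, which is decided by linear and convex quadratic programming. By Lemma~\ref{lem:count}, this finds the kept faces within the stated time.

\textit{Unlisted patterns.} For an unlisted pattern, take its shortest prefix that is not a prefix of any listed pattern. It arises by flipping the last bit of a prefix of a listed pattern, so there are at most $NR_r$ such prefixes. The inputs that produce a given prefix form a convex set, by \eqref{eq:strata}. Suppose that this set has positive probability and meets $\Omega$. Then its intersection with $\Omega$ has nonempty interior and meets the interior of a kept region, which contradicts the choice of the prefix. Each of these sets therefore has probability at most $e^{-r^2/2}$.

\textit{Listed patterns.} Shift the mean as in Proposition~\ref{prop:weights}, by a vector of norm at most $\eta=2^{-\poly}<r$, so that all $\delta_{FG}$ are nonzero. This changes the PMF by at most $\eta$ in $\ell_1$. From now on $\bmu$ denotes the shifted mean. Faces that are not kept satisfy $r_F\ge r':=r-\eta$.

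Set $\widehat u_F=0$ on these faces, and define $\widehat u_F$ on kept faces by the recursion \eqref{eq:urec}. The functions $e^{sa_F}\widehat u_F(s)$ satisfy \eqref{eq:wrec} on the graph of kept faces. Lemma~\ref{lem:solve} therefore computes $\widehat u_F(1)$ within $\varepsilon/(2R_r)$ for every kept region, and we take these values as $\widehat p$.

Let $j_F$ be the largest number of faces in a descending chain of kept faces starting at $F$, with $j_F=0$ if $F$ is not kept. We claim that, for $s\ge1$,
\begin{align}
|u_F(s)-\widehat u_F(s)|\le N^{j_F}\exp\Big(\tfrac12\big(\|\bc_F-\bmu\|^2-r'^2\big)\Big). \label{eq:drop}
\end{align}
If $F$ is not kept, then $u_F(s)\le e^{-sa_F}\le e^{-a_F}$, and \eqref{eq:drop} follows from $r_F\ge r'$. If $F$ is kept, subtract the two recursions. There are at most $N$ facets $G$, each has $j_G\le j_F-1$, and
\[
\int_s^\infty|\psi(\delta_{FG},t)|\,dt=\Phi(-|\delta_{FG}|\sqrt s)\le e^{-\delta_{FG}^2/2}.
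\]
Together with \eqref{eq:pyth}, this proves \eqref{eq:drop} by induction on the dimension.

For a region we have $\bc_F=\bmu$, and $j_F\le1+\log_2R_r$ by Lemma~\ref{lem:count}. The errors \eqref{eq:drop} thus sum over the kept regions to at most $R_rN^{1+\log_2R_r}(e^{-r^2/2}+\eta)$. Since $R_r\le2^N$, we can choose $\eta=2^{-\poly}$ so that all terms involving $\eta$ total at most $\varepsilon/2$. Adding the numerical error and the unlisted probability gives \eqref{eq:cert}.
\end{proof}

The algorithm finds $R_r$ as it runs, so \eqref{eq:cert} is a computable certificate, and $r$ can be increased until the certificate is satisfactory. The input dimension does not appear in it. In particular, the bound can be small when $r\ll\sqrt n$, even though each ellipsoid then carries almost none of the probability of its component.

\section{Optimality}
\subsection{Linear time in the invertible case}
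Suppose that $L=2$ and $\W_1$ has full row rank, which is the case covered by \cite[Proposition 1]{cm}. Then $R=2^N$, and the PMF consists of all orthant probabilities of $\h_1$. For a single orthant, the method of \cite{miwa} uses up to $(N-1)!$ cones, and that of \cite{kt} integrates a system with $2^N$ unknowns. Repeating the latter for every orthant involves $4^N$ unknowns, while Proposition~\ref{prop:main} takes time $O^*(3^N)$.

Koyama and Takemura observed that all orthants satisfy the same differential system \cite[Lemma 10]{kt}. We exploit this by solving a transposed system once, along a path that ends at independent coordinates.

\begin{proposition}\label{prop:linear}
Let $L=2$, let $\W_1$ have full row rank, and let $\x$ have density \eqref{eq:gmm}. Then all $R=2^N$ probabilities $P(\bzeta=\bzeta')$ can be computed deterministically, with additive error $\varepsilon$, in total time $O^*(R)$.
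\end{proposition}

\begin{proof}
Fix a component, so that $\h=\h_1\sim\N(\mathbf m,\V)$ with $\V$ positive definite. Choose a power of two $\lambda=2^{-\poly}\le1$ with $\V\succeq\lambda\I$. For $\bsig\in\{\pm1\}^N$ and $I\subseteq\{1,\dots,N\}$, put $\sigma^I=\prod_{i\in I}\sigma_i$ and consider
\[
\sigma^I\,P\big(\sigma_jh_j>0\text{ for all }j\notin I\ \big|\ h_i=0\text{ for all } i\in I\big).
\]
Call this quantity $U_I(s)$ when $\h\sim\N(\mathbf m,\V/s)$, and $Y_I(s)$ when $\h\sim\N(\mathbf 0,\V+(s-\lambda)\I)$. We want $U_\emptyset(1)$ for every $\bsig$. Rescaling $\h$ shows that $U_I(0+)=Y_I(\lambda)$.

\textit{Two systems.} Let $\delta_{I,j}$ be the ratio of the conditional mean to the conditional standard deviation of $h_j$ given $\h_I=\mathbf 0$, under $\N(\mathbf m,\V)$. Applying \eqref{eq:ode} to the faces of the orthant gives
\begin{align}
U_I'=\sum_{j\notin I}\psi(\delta_{I,j},s)\,U_{I\cup\{j\}}. \label{eq:sysU}
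\end{align}
Plackett's identity \cite{plackett} concerns a centered nonsingular Gaussian vector. It states that the derivative of the positive orthant probability with respect to a correlation $\rho_{jl}$ is $(2\pi)^{-1}(1-\rho_{jl}^2)^{-1/2}$ times the conditional orthant probability of the other coordinates, given that coordinates $j$ and $l$ vanish. Hence
\begin{align}
Y_I'=\sum_{j<l,\ j,l\notin I}\omega_{I,jl}'(s)\,Y_{I\cup\{j,l\}},\qquad\omega_{I,jl}=\frac14+\frac{\arcsin\rho_{I,jl}}{2\pi}, \label{eq:sysY}
\end{align}
where $\rho_{I,jl}(s)$ is the conditional correlation of $h_j$ and $h_l$ given $\h_I=\mathbf 0$. Both systems have the form $\mathbf X'=\mathbf A(s)\mathbf X$. The matrix $\mathbf A$ does not depend on $\bsig$, is strictly triangular with respect to inclusion, and has at most $N^2$ nonzero entries in each row and column.

\textit{Bounds on the coefficients.} We claim that each entry is holomorphic for $|\arg s|<\pi/6$ and bounded there by $4/|s|$. For $\psi$, this follows from $\re s\ge|s|/2$ and $te^{-t^2/4}\le1$.

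For $\omega=\omega_{I,jl}$, diagonalize the principal submatrix of $\V-\lambda\I$ on $I\cup\{j,l\}$. The conditional precision matrix of $(h_j,h_l)$ becomes
\[
\Q(s)=\sum_i\frac{\mathbf a_i\mathbf a_i^\top}{\lambda_i+s},
\]
where $\lambda_i\ge0$ and the real vectors $\mathbf a_i$ span $\R^2$. Since $\omega$ is the conditional probability of the positive quadrant,
\[
\omega(s)=\frac{\sqrt{\det\Q(s)}}{2\pi}\int_{\R_+^2}e^{-\mathbf t^\top\Q(s)\mathbf t/2}\,d\mathbf t .
\]
For $|\arg s|<\pi/3$ we have $\re\big[(\lambda_i+s)^{-1}\big]\ge\frac12|\lambda_i+s|^{-1}$. The terms in the Cauchy--Binet expansion of $\det\Q$ lie in a sector of opening less than $2\pi/3$. It follows that $0<|\det\Q|\le4\det\re\Q$. So $\omega$ is holomorphic and bounded by $2$ for $|\arg s|<\pi/3$. Cauchy's estimate on discs of radius $|s|/2$ proves the claim.

\textit{The transposed system.} Let $S\ge2/\lambda$ be a power of two. If a row vector solves $\bv'=-\bv\mathbf A$, then $\bv\mathbf X$ is constant. Start from the unit vector at $\emptyset$ and solve this equation for \eqref{eq:sysU} from $s=1$ down to $1/S$. Use the result as the initial value for \eqref{eq:sysY}, and solve from $\lambda$ up to $S$. Call the final vector $\mathbf z$. By triangularity, the iterated integral expansion of each solution stops after $N$ steps. Each stage therefore multiplies $\|\bv\|_1$ by at most $H=(1+8N^2\ln S)^N$.

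By \eqref{eq:sysU}, we have $|U_I(1/S)-Y_I(\lambda)|\le N\delta^*/\sqrt S$, where $\delta^*=2^{\poly}$ bounds all $|\delta_{I,j}|$. At $s=S$, every conditional covariance in the second system lies between $S\I$ and $(S+\operatorname{tr}\V)\I$. The conditional density is thus at least $(1+\operatorname{tr}\V/S)^{-N/2}$ times that of $\N(\mathbf 0,S\I)$. This gives $|Y_I(S)-\sigma^I2^{|I|-N}|\le N\operatorname{tr}\V/S$. Altogether,
\begin{align}
\Big|P(\sgn\h=\bsig)-\sum_Iz_I\,2^{|I|-N}\sigma^I\Big|\le H^2N\Big(\frac{\delta^*}{\sqrt S}+\frac{\operatorname{tr}\V}{S}\Big). \label{eq:walsh}
\end{align}
A polynomial value of $\log S$ makes this at most $\varepsilon/2$.

\textit{Evaluation.} The entries of $\mathbf A$ can be evaluated at short rational points in polynomial time. By Lemma~\ref{lem:cheb}, replace each of them by a piecewise polynomial on the dyadic intervals, with polynomial degree $D$ and integrated absolute error at most $\eta=2^{-\poly}$. Compute the coordinates $v_I$ in order of increasing $|I|$. At each step, integrate the polynomials exactly and round their coefficients at a cost of $\eta$ in the supremum norm.

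The degrees stay at most $N(D+1)$. The exact coordinates are bounded by $H^2$, so each level multiplies the largest error so far by $O(N^2\ln S)$ and adds $O(N^2H^2\eta)$. Over the $2N$ levels of the two stages, a polynomial value of $\log(1/\eta)$ therefore gives every $z_I$ within $\varepsilon2^{-N-1}$. This takes time $O^*(2^N)$. One fast Walsh--Hadamard transform, using $N2^N$ additions and subtractions, then evaluates the sums in \eqref{eq:walsh} for all $\bsig$. Finally, we average over the components.
\end{proof}

\subsection{Dependence on the support}
One might hope to replace $R$ in Proposition~\ref{prop:main} by the number of patterns needed to cover probability $1-\varepsilon$. The next result rules this out. It rests on the theorem of Brightwell and Winkler \cite{bw} that counting the linear extensions of a partial order is \#P-complete.

\begin{proposition}\label{prop:hard}
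Given a network, a pattern $\bzeta'$, and $\varepsilon$ in binary, it is \#P-hard to compute $P(\bzeta=\bzeta')$ with additive error $\varepsilon$. This holds even if $\x\sim\N(\mathbf 0,\I)$ and a list of at most $N+1$ patterns with total probability at least $1-\varepsilon$ is supplied.
\end{proposition}

\begin{proof}
Take a partial order on $n$ elements with relations $i_t\prec j_t$ for $t=1,\dots,m$, where $m\ge1$, and with $X$ linear extensions. Put $a_t=x_{i_t}-x_{j_t}$. By symmetry, all the $a_t$ are nonpositive with probability $X/n!$. Let $\varepsilon=1/(8\,n!)$, $T=2n/\varepsilon$, $\delta=\varepsilon/(2m)$, and $M=2T/\delta$. By Markov's inequality and the bound $1$ on the density of $a_t$, with probability at least $1-\varepsilon$ all $|x_i|<T$ and no $a_t$ lies in $(0,\delta)$. We describe the network on this event.

There are $m$ hidden layers of width $n+2$. In each layer, $n$ neurons carry the positive values $x_i+T$. Layer $t$ also has an accumulator $c_t$ and a test neuron $e_t$, given by
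\[
c_1=1,\qquad c_{t+1}=\relu(c_t)+\relu(e_t),\qquad e_t=a_t-M(c_t-1).
\]
These are affine functions of the outputs of the preceding layer. The carriers and accumulators are all active. If every $a_t\le0$, all test neurons are inactive. Otherwise, the test neuron of the first $t$ with $a_t>0$ is the only active one, since the later ones have preactivation at most $2T-M\delta=0$.

Thus $m+1$ explicit patterns have total probability at least $1-\varepsilon$. The one with no active test neuron has probability within $\varepsilon$ of $X/n!$. An estimate with error $\varepsilon$ determines $X$ by rounding.
\end{proof}

\section{Conclusion}
We have shown that, under Gaussian mixture inputs, the distribution of the affine function applied by any ReLU network can be computed in time polynomial in the input length, the size of its support, and the number of significant digits. The proof combines a dimension-free bound on the number of faces with a recursion that takes polynomial time per face. The same method evaluates the output distribution and certifies approximate supports. Our results are worst-case complexity bounds, and we have neither optimized the polynomial factors nor implemented the algorithms. The exponent $\log_23$ is sharp for any method that visits every face, and Proposition~\ref{prop:linear} shows that this is not always necessary. Whether time $O^*(R)$ is achievable for all networks remains open.

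\appendix
\section{Extension to Other Activations}
\label{app:leaky}
The proof of Lemma~\ref{lem:complex} uses only two properties of the network. Each preactivation, and the output, is an affine function of $\x$ and of earlier activations. The two linear branches of the activation agree at zero. Sections~\ref{sec:main} and~\ref{sec:support} use the network only through that lemma and the description \eqref{eq:strata}. Propositions~\ref{prop:main}, \ref{prop:output}, and~\ref{prop:local} therefore hold for networks with skip connections. They also hold for Leaky ReLU with a rational slope, after replacing the multiplier $0$ of an inactive neuron by that slope.

More generally, a continuous piecewise linear activation with rational parameters and breakpoints $t_1<\dots<t_m$ can be written as
\[
t\mapsto c+c_0t+\sum_{j=1}^mc_j\relu(t-t_j).
\]
Substituting this expression gives a ReLU network with skip connections and polynomial size. Its activation pattern records which linear piece each original neuron uses. The same three propositions thus apply, with $R$ counting the choices of pieces that have positive probability and $N$ counting the ReLU units after the substitution.

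\end{document}
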